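\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\Smooth}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Poles of the smoothed conditional expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compactification method of Das estimates a conditional expectation by smoothing it with a Markov normalized Gaussian, and then solving an inverse problem in a reproducing kernel Hilbert space (RKHS). Its convergence theory assumes that the smoothed function belongs to the RKHS. We ask when this is true. On a convex body, and for a Gaussian RKHS of any bandwidth, it is true only if the conditional expectation is zero. The reason is that the normalization creates complex poles. The nearest pole determines a number $\gamma$, and the RKHS norm needed for accuracy $1/n$ is $n^{(1+o(1))\log\log n/(2\gamma)}$. We then study the algorithm without the assumption. On an interval, its output with $M$ kernel sections has uniform error $e^{-(\gamma+o(1))M}$, wherever the sections are centered. In every higher dimension there is an equidistributed dataset along which the output diverges in $L^2$. This divergence also occurs for a kernel which does satisfy the assumption.
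\\\emph{MSC 2020 classification} : 46E22, 41A25, 65J20, 62G08
\\\emph{Keywords} : Markov kernel, Gaussian RKHS, source condition, least squares projection
\end{abstract}

\section{Introduction} \label{sec:intro}

A convergence theorem for a kernel method usually requires the unknown function to lie in the hypothesis space. If the unknown has first been passed through a smoothing operator, this requirement looks harmless. We study a method in which the smoothing step is itself the reason that the requirement fails.

The method is that of Das \cite{Das}. One observes a function $f$ on a product $X\times Y$ carrying a probability measure $\mu$, and seeks the conditional expectation $\bar f(x)=\int f(x,y)\,d\mu(y|x)$, an element of $L^1(\mu_X)$. We work in the following setting, which contains both of the experiments in \cite{Das}.

\begin{Assumption} \label{A:X}
The set $X\subset\R^d$ is compact and convex, with non-empty interior and diameter $D$. The marginal $\mu_X$ has a density $\rho$ which is bounded below on $X$ by a positive constant.
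\end{Assumption}

\begin{Assumption} \label{A:f}
The function $\bar f$ is bounded, and is not almost everywhere constant.
\end{Assumption}

The target of the method is the smoothed function
\begin{equation} \label{eqn:g}
g:=\Smooth_\delta\bar f,\qquad
(\Smooth_\delta\phi)(x):=\frac{\int e^{-|x-t|^2/\delta}\phi(t)\,d\mu_X(t)}{\int e^{-|x-t|^2/\delta}\,d\mu_X(t)} .
\end{equation}
It is approximated by a combination $u$ of $M$ sections of a kernel $k$. The coefficients are chosen so that $Pu$ fits $Pg$, where $P$ is a second Markov operator. The convergence guarantee in \cite{Das} rests on what is called there the \emph{null hypothesis}, which places $g$ in the RKHS $\rkhs$ of $k$. The hypothesis is argued to be mild, since $\rkhs$ is dense in $C(X)$.

\paragraph{Questions} This leaves three questions.
\begin{enumerate}[(i)]
\item Validity : which experiments satisfy the null hypothesis? For Gaussian kernels, only those with $\bar f=0$. A similar answer holds for diffusion kernels (Theorem~\ref{thm:1}).
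\item Cost : how large must an element of $\rkhs$ be in order to approximate $g$? We find the exact logarithmic asymptotics, and the worst case over all experiments (Theorem~\ref{thm:2}).
\item Convergence : does the algorithm work nevertheless? For $d=1$ it does, at the best possible exponential rate (Theorem~\ref{thm:3}). For $d\ge2$ every experiment has an equidistributed dataset on which it diverges (Theorem~\ref{thm:4}).
\end{enumerate}

\paragraph{Related work} Earlier results fall into four groups. The first concerns the small size of the Gaussian RKHS. On a set with interior it contains no non-zero constant \cite{SHS} or polynomial \cite{Minh}, and it approximates functions of finite smoothness very slowly \cite{SZ}. See \cite{KO} for a recent critique of this kernel, and \cite[Sec.~2.3]{WTF} for the difficulty of deciding membership in its power spaces. These results leave our case open, since $g$ is real analytic and may decay exponentially on $\R^d$.

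The second group views \eqref{eqn:g} as a posterior expectation under Gaussian noise. Holomorphy of such expectations in the data is used for approximation in \cite{HSZ}. The posterior mean, which is the case $\bar f(t)=t$, is a polynomial only for Gaussian or degenerate priors \cite{AC}. There the poles are visible, because the function is a logarithmic derivative. We have to show that no admissible $\bar f$ cancels all of them.

The third group concerns interpolation by Gaussians on an interval. Platte and Driscoll \cite{PD} use potential theory for equally spaced centers. Yarotsky \cite{Yar} allows arbitrary nodes, for functions holomorphic in a sufficiently large domain. From him we borrow the use of the Harish-Chandra--Itzykson--Zuber formula. Our poles can be arbitrarily close to $X$, our centers are arbitrary, and the fit is made through a severely ill-conditioned operator.

The fourth group concerns least squares projection for ill-posed equations. Seidman \cite{Seidman} showed by abstract examples that it can diverge. Theorem~\ref{thm:4} shows that this happens for Gaussian kernels and every admissible target once $d\geq 2$. For $d=1$ we obtain stability from Jacobi's representation of a least squares solution as an average of interpolants, which also underlies volume sampling \cite{DW}.

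\paragraph{Outline} Section~\ref{sec:tech} introduces the poles and states Theorems~\ref{thm:1} and \ref{thm:2}, which are proved in Section~\ref{sec:closer}. Section~\ref{sec:numeric} treats the algorithm. Section~\ref{sec:example} works out an example from \cite{Das} and lists what remains open. The remaining proofs are in Section~\ref{sec:appendix}.

\section{The technique} \label{sec:tech}

We write $\|\cdot\|_X$ for the supremum norm on $X$ and $\|\cdot\|_2$ for the norm of $L^2(\mu_X)$. The product $z\cdot t=\sum_j z_jt_j$ is bilinear on $\C^d$. Constants $c,C>0$ may change from line to line. They never depend on the integers $m,n,M$ or on the centers of the kernel sections.

\paragraph{Kernel} We treat the Gaussian kernel and its normalizations together.

\begin{Assumption} \label{A:k}
There are bandwidths $\theta,\tau>0$ such that $P=\Smooth_\theta$ and
\[ k(x,x')=\frac{e^{-|x-x'|^2/\tau}}{w(x)w(x')} . \]
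Here either $w\equiv1$, or $w(x)=\int e^{-|x-t|^2/\tau}d\beta(t)$ for a non-zero finite positive measure $\beta$ on $X$.
\end{Assumption}

Up to scalar factors, the choice $\beta=\mu_X$ gives the sections of the Markov normalized Gaussian. Dividing $\mu_X$ by its degree function gives those of the diffusion kernel \cite{CL}, which is used in the experiments of \cite{Das}. We call $k$ \emph{matched} if $\beta=\mu_X$ and $\tau=\delta$.

\paragraph{RKHS} The function $v(z):=w(z)e^{z\cdot z/\tau}$ is entire, positive on $\R^d$, and bounded by $Ce^{C|z|^2}$. We have $k(x,x')=e^{2x\cdot x'/\tau}/(v(x)v(x'))$. Expanding the exponential gives the standard description \cite{SHS,Minh}
\begin{equation} \label{eqn:fock}
\rkhs=\Big\{u=\frac Uv \;:\; U(z)=\sum_\alpha c_\alpha z^\alpha,\quad \|u\|_\rkhs^2=\sum_\alpha \alpha!\,(\tau/2)^{|\alpha|}c_\alpha^2<\infty\Big\}.
\end{equation}
By the Cauchy--Schwarz inequality, $U$ is entire and $|U(z)|\le\|u\|_\rkhs\, e^{|z|^2/\tau}$. The hypothesis in \cite{Das} is phrased using the range of the integral operator of $k$. That range is a dense subspace of $\rkhs$, so Theorems~\ref{thm:1} and \ref{thm:2} apply to it as well.

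\paragraph{Poles} Put $d\sigma=e^{-|t|^2/\delta}d\mu_X$. Then $g$ is a quotient of two Laplace transforms :
\[ g=\frac FZ,\qquad F(z):=\int e^{2z\cdot t/\delta}\bar f(t)\,d\sigma(t),\qquad Z(z):=\int e^{2z\cdot t/\delta}\,d\sigma(t). \]
Thus $g$ is meromorphic on $\C^d$. Its \emph{polar set} $\Sigma$ consists of the points near which it is unbounded. As for any quotient of entire functions, $\Sigma$ is a union of irreducible components of $\{Z=0\}$, and $g$ extends holomorphically to the complement of $\Sigma$.

\begin{lemma} \label{lem:poles}
Let Assumption~\ref{A:X} hold and $\bar f\in L^1(\mu_X)$. If $\Sigma$ is empty and $g$ is bounded on $\R^d$, then $\bar f$ is almost everywhere constant. In particular, $\Sigma\neq\emptyset$ under Assumption~\ref{A:f}.
\end{lemma}

Lemma~\ref{lem:poles} is proved in Section~\ref{sec:pf:poles}. A function in $\rkhs$ can have poles only where $w$ vanishes. We call $\delta$ \emph{resonant} if the zero sets of $w$ and $Z$ in $\C^d$ share an irreducible component. For $d=1$ this means a common zero. Resonance does not depend on $f$, and never occurs when $w\equiv1$.

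\begin{theorem} \label{thm:1}
Let Assumptions~\ref{A:X} and \ref{A:k} hold.
\begin{enumerate}[(i)]
\item Suppose $w\equiv1$ and $\bar f\in L^1(\mu_X)$. For all bandwidths $\delta$ and $\tau$, we have $g\in\rkhs$ if and only if $\bar f=0$ almost everywhere.
\item For a given $k$, at most countably many $\delta$ are resonant. For every other $\delta$, and every $\bar f$ satisfying Assumption~\ref{A:f}, we have $g\notin\rkhs$.
\end{enumerate}
\end{theorem}

\paragraph{Remark} Resonance does occur. For the matched kernel, $g=\int k(\cdot,t)w(t)\bar f(t)\,d\mu_X(t)$, so the null hypothesis holds for every bounded $\bar f$.

\paragraph{Remark} The proof of Theorem~\ref{thm:1} works for any probability measure on any compact $X$ on which no non-zero entire function vanishes identically. Some such condition is needed. For the uniform measure on a sphere the denominator in \eqref{eqn:g} is constant on $X$, and $g$ lies in the Gaussian RKHS with $\tau=\delta$.

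\paragraph{Rate of approximation} The distance of a function from the null hypothesis is measured in \cite{Das} by its \emph{rate of approximation}. For $g$ this is the sequence
\begin{equation} \label{eqn:an}
a_n:=\inf\big\{\|u\|_\rkhs \;:\; u\in\rkhs,\ \|u-g\|_X<1/n\big\}.
\end{equation}
To compute it we use Siciak's extremal function
\[ V(z):=\sup\Big\{\frac{\log|q(z)|}{\deg q} \;:\; q \text{ a non-constant polynomial},\ \|q\|_X\le1\Big\},\qquad z\in\C^d. \]
For a convex body, $V$ is continuous, vanishes exactly on $X$, and tends to infinity with $|z|$; see \cite{Siciak,Lev}. For $X=[-1,1]$ it is $\log|z+\sqrt{z^2-1}|$, and $\{V=s\}$ is the ellipse with semi-axes $\cosh s$ and $\sinh s$. The number which governs all our rates is
\[ \gamma:=\min_{z\in\Sigma}V(z). \]
It depends on $\mu_X$, $\bar f$ and $\delta$, but not on $k$ or $P$.

\begin{theorem} \label{thm:2}
Let Assumptions~\ref{A:X}--\ref{A:k} hold, with $\delta$ non-resonant. Then
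\begin{equation} \label{eqn:thm2a}
\lim_{n\to\infty}\frac{\log a_n}{\log n\,\log\log n}=\frac1{2\gamma},
\end{equation}
and the same is true with $\|\cdot\|_2$ in place of $\|\cdot\|_X$ in \eqref{eqn:an}. Moreover,
\begin{equation} \label{eqn:thm2b}
\arcsinh(\pi\delta/D^2)\le\gamma<\infty .
\end{equation}
For every $X$ and $\delta$, the left side is the infimum of $\gamma$ over all $\mu_X$ and $\bar f$ allowed by Assumptions~\ref{A:X} and \ref{A:f}.
\end{theorem}

\paragraph{Remark} Theorem~\ref{thm:2} also excludes the usual weakenings of the null hypothesis. Let $K$ be the integral operator of $k$ on $L^2(\mu_X)$, and suppose $g=K^s\phi$ with $0<s\le1/2$. Discarding the eigenvalues below $\eta$ gives an approximant with $L^2$ error $O(\eta^s)$ and RKHS norm $O(\eta^{s-1/2})$. This contradicts the superpolynomial growth in \eqref{eqn:thm2a}. So $g$ lies in the range of no positive power of $K$.

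\section{A closer look at Theorems~\ref{thm:1} and \ref{thm:2}} \label{sec:closer}

By \eqref{eqn:fock}, approximating $g$ from $\rkhs$ amounts to approximating
\[ \Gamma:=vg=vF/Z \]
by entire functions. We first check that the factor $v$ removes no poles.

\begin{lemma} \label{lem:res}
For a given $k$, at most countably many $\delta$ are resonant. If $\delta$ is non-resonant, the polar set of $\Gamma$ is $\Sigma$.
\end{lemma}

Lemma~\ref{lem:res} is proved in Section~\ref{sec:pf:res}.

\paragraph{Proof of Theorem~\ref{thm:1}} Suppose that $\delta$ is non-resonant and $g=U/v$ on $X$, with $U$ entire. Then $ZU=vF$ on $X$, and hence on $\C^d$. So $\Gamma$ has no poles, and $\Sigma=\emptyset$ by Lemma~\ref{lem:res}. Under Assumption~\ref{A:f} this contradicts Lemma~\ref{lem:poles}, which proves (ii).

In case (i), $g=U/v$ on all of $\R^d$, and this function lies in the Gaussian RKHS of $\R^d$. It is a uniform limit of finite sums of Gaussians, so it is bounded and vanishes at infinity. By Lemma~\ref{lem:poles}, $\bar f$ is a constant. Then $g$ equals that constant, which must be zero. The converse is clear. \qed

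\medskip
For Theorem~\ref{thm:2} we need three classical facts. A polynomial $q$ of degree at most $m$, where $m\geq1$, satisfies
\begin{equation} \label{eqn:poly}
|q(z)|\le e^{mV(z)}\|q\|_X,\qquad \|q\|_X\le Cm^d\|q\|_2 .
\end{equation}
The first bound is the definition of $V$. The second follows from Markov's inequality $\|\nabla q\|_X\le Cm^2\|q\|_X$ \cite{Wil}, which gives $|q|\ge\frac12\|q\|_X$ on a set of measure at least $cm^{-2d}$.

The third fact is the Bernstein--Walsh--Siciak theorem \cite{Siciak,Lev}. If a function is holomorphic on $\{V<\gamma\}$, its errors $E_m$ of best uniform approximation on $X$ by polynomials of degree at most $m$ satisfy $\limsup E_m^{1/m}\le e^{-\gamma}$. So for each $\gamma'\in(0,\gamma)$ and all large $m$, there is a real polynomial $p_m=\sum_{|\alpha|\le m}c_\alpha z^\alpha$ with
\begin{equation} \label{eqn:pm}
\|\Gamma-p_m\|_X\le e^{-\gamma'm},\qquad \sum_\alpha|c_\alpha|\le C^m .
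\end{equation}
The bound on the coefficients comes from \eqref{eqn:poly} and Cauchy's estimates on the unit polydisc.

In the other direction, an entire function can be close to $\Gamma$ on $X$ only if it is very large elsewhere.

\begin{lemma} \label{lem:obs}
Under the assumptions of Theorem~\ref{thm:2}, let $\gamma'>\gamma$. There are $c,r>0$ such that for every entire $U$, every integer $m\ge1$ and every $R\ge2r$, the function $\Psi=ZU-vF$ satisfies
\[ c\,e^{-\gamma'm}\le\|\Psi\|_2+(r/R)^m\max_{|z|\le R}|\Psi(z)| . \]
\end{lemma}

Lemma~\ref{lem:obs} is proved in Section~\ref{sec:pf:obs}.

\paragraph{Proof of \eqref{eqn:thm2b}} Lemma~\ref{lem:poles} gives $\gamma<\infty$. Let $z=x+i\eta$ be a zero of $Z$. As $t$ ranges over $X$, the phases $2\eta\cdot t/\delta$ lie in an interval of length $2|\eta|D/\delta$. If this length were less than $\pi$, the integrand of $Z(z)$ would lie in an open half-plane bounded by a line through $0$, and $Z(z)$ could not vanish. Hence $|\eta|\ge\pi\delta/(2D)$. The projection of $X$ in the direction $\eta/|\eta|$ lies in an interval of length $D$. Using polynomials in that one coordinate, we get
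\[ V(z)\ge\arcsinh(2|\eta|/D)\ge\arcsinh(\pi\delta/D^2). \]

For sharpness, translate $X$ so that $\pm a$ are the ends of a diameter, and take $\bar f(t)=a\cdot t$. Let $\mu_X$ run through admissible measures converging weakly to the uniform measure on $\{a,-a\}$. Then $Z(\zeta a)$ and $F(\zeta a)$ converge, locally uniformly in $\zeta\in\C$, to positive multiples of $\cosh(\zeta D^2/2\delta)$ and $\sinh(\zeta D^2/2\delta)$. By Hurwitz's theorem, $\Sigma$ contains points $\zeta a$ with $\zeta\to i\pi\delta/D^2$. Since $X$ contains the segment $[-a,a]$,
\[ \gamma\le V(\zeta a)\le\log\big|\zeta+\sqrt{\zeta^2-1}\big|\longrightarrow\arcsinh(\pi\delta/D^2). \]

\paragraph{Proof of \eqref{eqn:thm2a}} Since $\|\cdot\|_2\le\|\cdot\|_X$, it suffices to prove the upper bound for $\|\cdot\|_X$ and the lower bound for $\|\cdot\|_2$.

Let $0<\gamma''<\gamma'<\gamma$ and $m=\lceil(\log n)/\gamma''\rceil$. By \eqref{eqn:pm}, the function $u=p_m/v$ satisfies $\|u-g\|_X<1/n$ for large $n$. By \eqref{eqn:fock}, $\|u\|_\rkhs\le C^m\sqrt{m!}$. So the upper limit in \eqref{eqn:thm2a} is at most $1/(2\gamma'')$.

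Next let $\gamma''>\gamma'>\gamma$ and $m=\lfloor(\log n)/\gamma''\rfloor$. Take any $u=U/v\in\rkhs$ with $\|u-g\|_2<1/n$. Then $\Psi=ZU-vF$ satisfies
\[ \|\Psi\|_2\le Ce^{-\gamma''m},\qquad \max_{|z|\le\sqrt m}|\Psi(z)|\le C^m(1+\|u\|_\rkhs). \]
Lemma~\ref{lem:obs} with $R=\sqrt m$ gives $1+\|u\|_\rkhs\ge C^{-m}m^{m/2}$ for large $n$. So the lower limit is at least $1/(2\gamma'')$. Letting $\gamma''\to\gamma$ in both bounds completes the proof of Theorem~\ref{thm:2}. \qed

\section{Numerical implementation} \label{sec:numeric}

We now turn to the algorithm. Its input consists of points $x_n\in X$ and observed values $y_n\in\R$. As in \cite{Das}, the data are only required to be equidistributed. We use this requirement in the following form.

\begin{Assumption} \label{A:data}
The points $x_1,x_2,\ldots$ are distinct, and for every $\phi\in C(X)$,
\[ \frac1N\sum_{n\le N}\phi(x_n)\to\int\phi\,d\mu_X,\qquad \frac1N\sum_{n\le N}y_n\phi(x_n)\to\int\bar f\phi\,d\mu_X . \]
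\end{Assumption}

\begin{algo}[\cite{Das}] \label{algo:1}
Estimation of the smoothed conditional expectation.
\begin{itemize}
\item \textbf{Input.} Pairs $(x_n,y_n)_{n\le N}$, an integer $M<N$, and $\epsilon>0$.
\item \textbf{Steps.} Form the row-stochastic $N\times N$ Gaussian matrices $[G]$ and $[P]$ of the points $x_n$, with bandwidths $\delta$ and $\theta$. Form the $N\times M$ matrix $[K]_{nm}=k(x_n,x_m)$. Find the vector $\vec a\in\R^M$ which minimizes
\[ N^{-1}\big|[P][K]\vec a-[P][G]\vec y\,\big|^2+\epsilon|\vec a|^2 . \]
\item \textbf{Output.} The function $\sum_{m\le M}\vec a_m\,k(\cdot,x_m)$.
\end{itemize}
\end{algo}

We take limits in the order used in \cite{Das} : first $N\to\infty$ and $\epsilon\to0^+$ jointly, and then $M\to\infty$. Let $\V_M$ be the span of $k(\cdot,x_1),\ldots,k(\cdot,x_M)$.

By uniform boundedness, the limits in Assumption~\ref{A:data} are uniform over compact subsets of $C(X)$, such as the set of sections of a Gaussian. So for fixed $M$, the quadratic objective converges coefficientwise to $\|P(u-g)\|_2^2$, where $u=\sum_m\vec a_mk(\cdot,x_m)$. The operator $P$ is injective on $L^2(\mu_X)$, because the Laplace transform of a non-zero measure on $X$ cannot vanish on an open set. The limiting objective is therefore strictly convex, and the output converges in $\rkhs$ to
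\begin{equation} \label{eqn:uM}
u_M:=\Pi_Mg,\qquad \Pi_Mh:=\operatorname*{arg\,min}_{u\in\V_M}\|P(u-h)\|_2 .
\end{equation}
It remains to let $M\to\infty$. The outcome depends on the dimension.

\begin{theorem} \label{thm:3}
Let Assumptions~\ref{A:X}--\ref{A:k} hold, with $d=1$ and $\delta$ non-resonant. For every sequence of distinct centers $x_m\in X$, the functions \eqref{eqn:uM} satisfy
\[ \lim_{M\to\infty}\frac{\log\|u_M-g\|_X}{M}=-\gamma,\qquad \lim_{M\to\infty}\frac{\log\|u_M\|_\rkhs}{M\log M}=\frac12 . \]
No choice of $M$ centers in $X$ and $M$ coefficients achieves a better exponent than $\gamma$.
\end{theorem}

\begin{theorem} \label{thm:4}
Let Assumptions~\ref{A:X}--\ref{A:k} hold, with $d\ge2$. Suppose that either $\delta$ is non-resonant or $k$ is matched. Then there is a dataset satisfying Assumption~\ref{A:data} for which
\[ \lim_{M\to\infty}\|u_M\|_2=\infty . \]
\end{theorem}

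These are proved in Sections~\ref{sec:pf:3} and \ref{sec:pf:4}. The difficulty in Theorem~\ref{thm:3} is that the singular values of $P$ decay faster than exponentially, so that a bound through the condition number would overwhelm the factor $e^{-\gamma M}$. The next lemma shows that the actual loss is at most linear in $M$, for every measure and all centers.

\begin{lemma} \label{lem:stab}
Let $X=[-1,1]$ and let Assumption~\ref{A:k} hold. Let $\nu$ be any probability measure on $X$ with at least $M$ points in its support, and define $P$ and $\Pi_M$ with $\nu$ in place of $\mu_X$. Then for any distinct centers, $\Pi_M$ is a well defined linear projection onto $\V_M$, and
\[ \|\Pi_Mh\|_{L^2(\nu)}\le CM\|h\|_{L^2(\nu)} , \]
where $C$ depends only on $k$ and $\theta$. If $\nu=\mu_X$ satisfies Assumption~\ref{A:X}, then also $\|\Pi_Mh\|_X\le C'M^2\|h\|_2$, where $C'$ depends in addition on $\rho$.
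\end{lemma}

Lemma~\ref{lem:stab} is proved in Section~\ref{sec:pf:stab}.

\paragraph{Remark} The divergence in Theorem~\ref{thm:4} is caused by $P$. Without it, $\Pi_M$ would be an orthogonal projection in $L^2(\mu_X)$, and $u_M$ would converge to $g$ for every dense sequence of centers.

\paragraph{Remark} The matched kernel satisfies the null hypothesis. So Theorem~\ref{thm:4}, applied to a continuous $\bar f$ and noiseless data, contradicts the convergence theorem of \cite[Sec.~4]{Das} as it is stated there. The argument in \cite{Das} uses a map from the $L^2$ space of the centers to that of the full sample, which commutes with the restriction of continuous functions. No such map exists when the centers form a proper subset of the sample.

\section{Examples} \label{sec:example}

\subsection{Principal curves}

One experiment in \cite{Das} has $X=[0,1]$ with Lebesgue measure, and $\bar f(x)=\exp(\sin^2 2\pi x)$. This function is entire, so all the singularities of $g$ are created by the smoothing. We claim that
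\begin{equation} \label{eqn:erfc}
\lim_{\delta\to0^+}\delta^{-1/4}\gamma=2\min\big\{\re\sqrt\zeta \;:\; \erfc\zeta=0\big\},
\end{equation}
with the principal square root. The tabulated zeros of $\erfc$ \cite[\S7.13]{DLMF}, the first pair being $-1.3548\pm1.9915i$, give the value $1.45$ to two decimals.

The function $Z$ has the same zeros as $2-\erfc(z/\sqrt\delta)-\erfc((1-z)/\sqrt\delta)$. The formula
\[ \erfc\zeta=\frac2{\sqrt\pi}e^{-\zeta^2}\int_0^\infty e^{-s^2-2s\zeta}\,ds \]
shows that $|\erfc\zeta|<1$ when $\zeta\ne0$ and $|\arg\zeta|\le\pi/4$. So $Z$ has no zero in the closed square with diagonal $[0,1]$. Likewise, since $\erfc\zeta=2-\erfc(-\zeta)$, all zeros of $\erfc$ have $|\arg\zeta|<3\pi/4$. Hence the minimum in \eqref{eqn:erfc} is attained and positive.

Near the origin $V(z)=2\re\sqrt{-z}+O(|z|^{3/2})$, and outside the square this is at least $c|z|^{1/2}$. Thus the poles with $V=O(\delta^{1/4})$ lie within $O(\sqrt\delta)$ of an endpoint. By the symmetry $x\mapsto1-x$ it suffices to consider the endpoint $0$. Put $z=-\sqrt\delta\,\zeta$ and $I_j(\zeta)=\int_0^\infty s^je^{-(s+\zeta)^2}ds$. Locally uniformly in $\zeta$,
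\[ \delta^{-1/2}\int_0^1e^{-(t-z)^2/\delta}dt\to I_0(\zeta),\qquad \delta^{-3/2}\int_0^1(\bar f(t)-1)e^{-(t-z)^2/\delta}dt\to4\pi^2I_2(\zeta). \]
Here $I_0=\frac{\sqrt\pi}2\erfc$. At each of its zeros, integration by parts gives $I_2=-\zeta e^{-\zeta^2}/2\ne0$. So no cancellation occurs in $g-1$, and Hurwitz's theorem gives \eqref{eqn:erfc}.

By Theorem~\ref{thm:3}, for small non-resonant $\delta$ each further decimal digit of accuracy costs asymptotically about $1.6\,\delta^{-1/4}$ centers. For the worst densities on $[0,1]$, \eqref{eqn:thm2b} shows that the cost is of order $\delta^{-1}$.

\subsection{Conclusions}

The results bear on several design choices, and leave some questions open.
\begin{enumerate}
\item Choice of kernel : Since $g$ is real analytic, it lies in every Sobolev RKHS on $X$. It also lies in the RKHS of the matched kernel. Theorem~\ref{thm:4} shows that membership alone does not ensure convergence when $d\ge2$.
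\item Subsampling : The dataset in Theorem~\ref{thm:4} is specially constructed. We do not know whether $u_M$ converges for independent random centers when $d\ge2$.
\item Regularization : Theorems~\ref{thm:3} and \ref{thm:4} send $\epsilon$ to zero before $M$ grows. They make no claim about schemes in which $\epsilon$ decreases slowly with $M$.
\item Stability : We do not know whether the factor $M$ in Lemma~\ref{lem:stab} can be removed.
\end{enumerate}

\section{Appendix} \label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:poles}} \label{sec:pf:poles}

We use Krein's theorem \cite[Thms.~6.17, 6.18]{RR}. Let $h\not\equiv0$ be entire, and a quotient of bounded holomorphic functions in each of the half-planes $\re\zeta>0$ and $\re\zeta<0$. Then $h$ has exponential type, equal to $\limsup|s|^{-1}\log|h(s)|$ as $|s|\to\infty$ along the real axis.

Since $\Sigma=\emptyset$, the function $g$ is entire. Fix a unit vector $e\in\R^d$, and put $h(\zeta)=g(\zeta e)$ and $b=2\max_{t\in X}|t|/\delta$. The functions $\exp(-b\zeta)F(\zeta e)$ and $\exp(-b\zeta)Z(\zeta e)$ are bounded in the right half-plane, and their quotient is $h$. The same holds in the left half-plane with $\exp(b\zeta)$. As $h$ is bounded on $\R$, it either vanishes identically or has exponential type zero. By Bernstein's inequality, a function of type zero which is bounded on $\R$ is constant.

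Since $e$ was arbitrary, $g\equiv g(0)$ on $\R^d$. So the measure $(\bar f-g(0))\sigma$ has zero Laplace transform, and $\bar f=g(0)$ almost everywhere. The last claim follows because $|g|\le\sup|\bar f|$ on $\R^d$. \qed

\subsection{Proof of Lemma~\ref{lem:res}} \label{sec:pf:res}

The set $\{w=0\}$ has at most countably many irreducible components. Choose a point $z$ in each. The function
\[ s\mapsto\int e^{s(2z\cdot t-|t|^2)}\,d\mu_X(t) \]
is entire and equals $1$ at $s=0$, so it has at most countably many zeros. At $s=1/\delta$ it equals $Z(z)$. If $\delta$ is resonant, this value is zero for one of the chosen points. This proves the first claim.

The polar set of $\Gamma$ is closed, lies in $\Sigma$, and contains $\Sigma\setminus\{w=0\}$. If $\delta$ is non-resonant, $w$ vanishes identically on no component of $\Sigma$. Then $\Sigma\setminus\{w=0\}$ is dense in $\Sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:obs}} \label{sec:pf:obs}

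Choose $z_0\in\Sigma$ with $V(z_0)=\gamma$, a number $\gamma_1\in(\gamma,\gamma')$, and a closed ball $B$ around $z_0$ on which $V\le\gamma_1$. We first show that
\[ c_0:=\inf_{U\text{ entire}}\ \max_B|ZU-vF|>0 . \]
Take a complex line through $z_0$ on which $Z\not\equiv0$. The zeros of $Z$ on this line are isolated. So there are a vector $e\in\C^d$ and a neighborhood $O$ of $z_0$ with the following property. The discs $\{z+\zeta e:|\zeta|\le1\}$, $z\in O$, lie in $B$, and $|Z|$ has a uniform positive lower bound on their boundary circles.

Suppose $ZU_j-vF\to0$ uniformly on $B$. Then the $U_j$ are uniformly bounded on these circles, and hence on $O$ by the maximum principle. They converge to $\Gamma$ on $O\setminus\{Z=0\}$. So $\Gamma$ is bounded near $z_0$, contrary to Lemma~\ref{lem:res}.

Now choose $r$ with $X\cup B\subset\{|z|\le r\}$, and put $S=(r/R)^m\max_{|z|\le R}|\Psi|$. Let $T$ be the Taylor polynomial of $\Psi$ at $0$ of degree $m-1$. Cauchy's estimates on lines through $0$ give $|\Psi-T|\le2S$ for $|z|\le r$. By \eqref{eqn:poly},
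\[ c_0\le\max_B|\Psi|\le2S+Cm^de^{\gamma_1m}\big(\|\Psi\|_2+2S\big). \]
Since $\gamma_1<\gamma'$, the lemma follows. \qed

\subsection{Exponential sums} \label{sec:exp}

In this subsection and the next two, $X=[-1,1]$. Any interval can be reduced to this one by an affine map, which only rescales the bandwidths. Put $\lambda_j=2x_j/\tau$ and $\Lambda=2/\tau$. Then $\V_M=\mathcal E/v$, where $\mathcal E$ is the span of $e^{\lambda_1z},\ldots,e^{\lambda_Mz}$.

Let $\Delta$ denote the Vandermonde determinant. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that for $\mathbf t\in\C^M$,
\begin{equation} \label{eqn:hciz}
\det[e^{\lambda_jt_i}]=\frac{\Delta(\lambda)\Delta(\mathbf t)}{\prod_{j<M}j!}\,J_\lambda(\mathbf t),\qquad
J_\lambda(\mathbf t):=\int\exp\Big(\sum_{i,j}t_i|Q_{ij}|^2\lambda_j\Big)dQ,
\end{equation}
where $dQ$ is the Haar probability measure on the unitary group. For real $\mathbf t$ we have $J_\lambda(\mathbf t)>0$. Write $\mathbf t^{i\to z}$ for $\mathbf t$ with $t_i$ replaced by $z$. Since $|\sum_j|Q_{ij}|^2\lambda_j|\le\Lambda$,
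\begin{equation} \label{eqn:J}
|J_\lambda(\mathbf t^{i\to z})|\le e^{\Lambda|z-t_i|}J_\lambda(\mathbf t),\qquad \mathbf t\in\R^M,\ z\in\C .
\end{equation}
So interpolation from $\mathcal E$ at distinct nodes $t_1,\ldots,t_M\in X$ is uniquely solvable. Let $L_i\in\mathcal E$ be equal to $1$ at $t_i$ and to $0$ at the other nodes. By Cramer's rule, \eqref{eqn:hciz} and \eqref{eqn:J},
\begin{equation} \label{eqn:card}
|L_i(z)|\le e^{\Lambda(|z|+1)}\Big|\frac{q_i(z)}{q_i(t_i)}\Big|,\qquad q_i(z):=\prod_{l\ne i}(z-t_l).
\end{equation}

\begin{lemma} \label{lem:exp}
(a) Every $U\in\mathcal E$ satisfies $|U(z)|\le Me^{\Lambda(|z|+1)}(2|z|+1)^M\|U\|_X$ on $\C$.

(b) For each $0\le j<M$ there is a $U\in\mathcal E$ with $\|x^j-U\|_X\le C^Mj!/M!$.
\end{lemma}

\begin{proof}
(a) Choose nodes which maximize $|\Delta|$ on $X^M$. Then $|q_i/q_i(t_i)|\le1$ on $X$. Apply \eqref{eqn:card}, \eqref{eqn:poly} and the bound $e^{V(z)}\le2|z|+1$ to $U=\sum_iU(t_i)L_i$.

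(b) Let $\pi_x(s)$ be the polynomial of degree less than $M$ which interpolates $s\mapsto e^{sx}$ at $\lambda_1,\ldots,\lambda_M$. Its coefficients, as functions of $x$, lie in $\mathcal E$. For $x\in X$ and complex $s$ with $|s|=1$, the Hermite--Genocchi formula gives
\[ |e^{sx}-\pi_x(s)|\le(1+\Lambda)^Me^{1+\Lambda}/M! . \]
By Cauchy's estimate, $U(x)=\partial_s^j\pi_x(0)$ has the required property.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}} \label{sec:pf:stab}

We show that $\Pi_Mh$ is an average of interpolants of $h$, at random nodes which repel each other.

\paragraph{An averaging identity} Let $\phi_1,\ldots,\phi_M$ and $\psi_1,\ldots,\psi_M$ be continuous, and suppose that $\det[\phi_j(t_i)]\ne0$ whenever the nodes are distinct. For such nodes let $\mathbf c(\mathbf t)$ be the coefficient vector of the interpolant of $h$ in the basis $\phi_j$. Put $W(\mathbf t)=\det[\phi_j(t_i)]\det[\psi_j(t_i)]$. Andr\'eief's identity, which follows by expanding the two determinants, reads
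\[ M!\,\det\big[\langle\psi_i,\phi_j\rangle_{L^2(\nu)}\big]=\int W\,d\nu^M . \]
Suppose this number is non-zero. Apply the identity again with one $\phi_j$ replaced by $h$, and use Cramer's rule on both sides. Tuples with a repeated node contribute nothing. We find that the equations $\langle\psi_i,\sum_jc_j\phi_j-h\rangle=0$, $i\le M$, have the unique solution
\begin{equation} \label{eqn:avg}
\mathbf c=\int\mathbf c(\mathbf t)W(\mathbf t)\,d\nu^M\Big/\int W\,d\nu^M .
\end{equation}

\paragraph{Collocation} Fix distinct points $z_1,\ldots,z_M\in X$. Take $\phi_j(t)=e^{\lambda_jt}/v(t)$ and $\psi_j(t)=e^{-(z_j-t)^2/\theta}$, and put $\xi_j=2z_j/\theta$. By \eqref{eqn:hciz}, $W$ is a non-zero constant times $\Delta(\mathbf t)^2\Omega(\mathbf t)$, where
\[ \Omega(\mathbf t)=J_\lambda(\mathbf t)J_\xi(\mathbf t)\prod_i\frac{e^{-t_i^2/\theta}}{v(t_i)}>0 . \]
Its integral is non-zero, because the support of $\nu$ has at least $M$ points. So there is a unique $u=\Pi_{\mathbf z}h\in\V_M$ with $P(u-h)(z_i)=0$ for all $i$. By \eqref{eqn:avg},
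\[ \Pi_{\mathbf z}h=\mathbb E\sum_ih(t_i)\,\ell_i,\qquad \ell_i:=v(t_i)L_i/v , \]
where $\mathbf t$ has probability density proportional to $\Delta^2\Omega$ with respect to $\nu^M$.

Fix $i$ and condition on the other nodes. This fixes the polynomial $q_i$. By \eqref{eqn:J} and its analogue for $\xi$, moving $t_i$ within $X$ changes $\Omega$ by at most a factor depending on $k$ and $\theta$. So the conditional density of $t_i$ is at most $Cq_i^2/\|q_i\|_{L^2(\nu)}^2$. By \eqref{eqn:card}, $|\ell_i|\le C|q_i|/|q_i(t_i)|$ on $X$. Let $\|\cdot\|$ be the norm of either $L^2(\nu)$ or $C(X)$. Then
\[ \mathbb E\big[\,|h(t_i)|\,\|\ell_i\|\ \big|\ t_l,\ l\ne i\,\big]\le\frac{C\|q_i\|}{\|q_i\|_{L^2(\nu)}^2}\int|hq_i|\,d\nu\le C\frac{\|q_i\|}{\|q_i\|_{L^2(\nu)}}\|h\|_{L^2(\nu)} . \]
The last ratio is $1$ for the first norm. For the second it is $O(M)$ when $\nu=\mu_X$, by \eqref{eqn:poly}. Summing over $i$ gives both bounds of the lemma for $\Pi_{\mathbf z}$, uniformly in $\mathbf z$.

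\paragraph{Least squares} We have just seen that $\det[P\phi_j(z_i)]\ne0$ for distinct $z_i$. So \eqref{eqn:avg} applies with $P\phi_j$ in the role of both families, and $Ph$ in the role of $h$. The equations are then the normal equations for $\Pi_Mh$. The interpolation coefficients at $\mathbf z$ are the coefficients of $\Pi_{\mathbf z}h$. The weight is $\det[P\phi_j(z_i)]^2$, which is non-negative with positive integral. Thus $\Pi_Mh$ is unique, and is an average of the functions $\Pi_{\mathbf z}h$ under a probability measure. It inherits their bounds. \qed

\subsection{Proof of Theorem~\ref{thm:3}} \label{sec:pf:3}

\paragraph{Upper bound on the error} Fix $\gamma'\in(0,\gamma)$ and $s\in(0,1)$, and put $m=\lfloor(1-s)M\rfloor$. Replace each monomial of the polynomial $p_m$ in \eqref{eqn:pm} by its approximant from Lemma~\ref{lem:exp}(b). This adds an error of at most $C^Mm!/M!\le C^M/(M-m)!$, which decays faster than any exponential. So for large $M$ there is a $u\in\V_M$ with $\|u-g\|_X\le Ce^{-\gamma'm}$. Since $u_M-g=\Pi_M(g-u)-(g-u)$, Lemma~\ref{lem:stab} gives
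\[ \|u_M-g\|_X\le CM^2e^{-\gamma'm}. \]
Now let $s\to0$ and $\gamma'\to\gamma$.

\paragraph{Lower bound on the error} Fix $\gamma'>\gamma$ and $s>0$, and put $m=\lceil(1+s)M\rceil$. Take any centers, and any $u=U/v\in\V_M$ with $\|u-g\|_X\le1$. Then $\|U\|_X\le C$. By Lemma~\ref{lem:exp}(a), the last term in Lemma~\ref{lem:obs} is at most
\[ C_RM\Big[\frac rR(2R+1)^{1/(1+s)}\Big]^m , \]
with $C_R$ independent of $M$ and $u$. Fix $R\geq 2r$ so large that the bracket is less than $e^{-\gamma'}$. For large $M$, Lemma~\ref{lem:obs} then gives
\[ \|u-g\|_X\ge c\|\Psi\|_2\ge c'e^{-\gamma'm}. \]
Letting $s\to0$ and $\gamma'\to\gamma$ proves the first limit, and also the optimality claim.

\paragraph{The RKHS norm} Let $\gamma'\in(0,\gamma)$ and $n=\lfloor e^{\gamma'M}\rfloor$. The first limit gives $\|u_M\|_\rkhs\ge a_n$ for large $M$. By Theorem~\ref{thm:2}, $\log a_n\sim\frac{\gamma'}{2\gamma}M\log M$, and $\gamma'$ may be taken arbitrarily close to $\gamma$. Conversely, $U=vu_M$ is bounded on $X$ uniformly in $M$. So \eqref{eqn:fock} and Lemma~\ref{lem:exp}(a) give
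\[ \|u_M\|_\rkhs^2=\frac2{\pi\tau}\int_\C|U(z)|^2e^{-2|z|^2/\tau}\,dA(z)\le C^MM!\,, \]
where $dA$ is area measure. This proves the second limit. \qed

\subsection{Proof of Theorem~\ref{thm:4}} \label{sec:pf:4}

We find a hypersurface whose kernel sections cannot approximate $g$, although their images under $P$ approximate $Pg$. Placing a sparse subsequence of the centers on it drives the residual to zero, and this forces the output to be large.

\paragraph{Coordinates} The function $\Gamma$ is real analytic on $\R^d$. Call a unit vector $e\in\R^d$ \emph{free} if $q(\partial_e)\Gamma\not\equiv0$ for every non-zero polynomial $q$ in one variable. We claim that the vectors which are not free span a proper subspace $S$.

If $k$ is matched, then $v=Z$ and $\Gamma=F$. So $q(\partial_e)\Gamma$ is the Laplace transform of the non-zero measure $q(2e\cdot t/\delta)\bar f\sigma$, and every $e$ is free. If $\delta$ is non-resonant and $S=\R^d$, then in suitable linear coordinates $\Gamma$ satisfies a constant coefficient differential equation in each variable. It is then a finite sum of products of solutions of these equations, and hence entire. This contradicts Lemmas~\ref{lem:poles} and \ref{lem:res}.

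The support function of $X$ is differentiable almost everywhere. So for almost every unit vector $e_2$, the function $t\mapsto e_2\cdot t$ has a unique maximizer on $X$. Choose such an $e_2$ with $e_2^\perp\not\subset S$, and then a free unit vector $e_1\perp e_2$. We use orthonormal coordinates $t=(t_1,t_2,t')$ beginning with these two directions.

\paragraph{The hypersurface} Fix $\ell>0$ so small that $O=\intr X\cap(\intr X-\ell e_1)$ is non-empty. For real $\kappa\ne0$ put
\[ A_\kappa U:=\partial_2U-\kappa\,U(\cdot+\ell e_1),\qquad
\mathcal C_\kappa:=\big\{x\in\intr X \;:\; \lambda=2x/\tau\text{ satisfies }\lambda_2=\kappa e^{\ell\lambda_1}\big\}. \]
For $x\in\mathcal C_\kappa$, the operator $A_\kappa$ annihilates $v\,k(\cdot,x)$, which is a multiple of $t\mapsto e^{\lambda\cdot t}$. The set $\mathcal C_\kappa$ is non-empty for infinitely many $\kappa$.

At most one $\kappa$ admits a non-zero polynomial $q$ with $q(\partial_1)A_\kappa\Gamma\equiv0$. Indeed, if two values did so, with polynomials $q$ and $\tilde q$, subtraction would give $(q\tilde q)(\partial_1)\Gamma\equiv0$. This is impossible since $e_1$ is free. Fix a $\kappa$ which admits no such $q$, and for which $\mathcal C:=\mathcal C_\kappa$ is non-empty.

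\paragraph{The target is not approximated} Let $b_1,b_2,\ldots$ be dense in the projection of $\intr X$ to the first axis, and put
\[ X_n:=\big\{t\in\intr X \;:\; t_1\in\{b_1,\ldots,b_n\}\big\}. \]
Let $\mathcal W_n$ be the closed span in $L^2(\mu_X)$ of the sections centered in $\mathcal C\cup X_n$. Put $q(s)=\prod_{j\le n}(s-2b_j/\tau)$. Each of these sections $u$ satisfies $q(\partial_1)A_\kappa(vu)=0$. Since $\rho$ is bounded below, the equation passes to every $u\in\mathcal W_n$, in the sense of distributions on $O$. If $g$ satisfied it, then $q(\partial_1)A_\kappa\Gamma\equiv0$ by analyticity, contrary to the choice of $\kappa$.

So $g\notin\mathcal W_n$. Closed balls of $\mathcal W_n$ are weakly compact, and $P$ is compact and injective. Hence
\begin{equation} \label{eqn:eta}
\eta_n:=\min\big\{\|P(u-g)\|_2 \;:\; u\in\mathcal W_n,\ \|u\|_2\le n\big\}>0 .
\end{equation}

\paragraph{Its image is approximated} We claim that $Pg$ lies in the closed span of the functions $Pk(\cdot,x)$, $x\in\mathcal C$. Let $\phi\in L^2(\mu_X)$ be orthogonal to all of them. It suffices to show that $P^*\phi=0$.

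The function $P^*\phi$ is the convolution of a Gaussian with a measure on $X$, so it is real analytic. Put $\psi=(P^*\phi)\rho/v$ on $X$ and $\psi=0$ elsewhere. Let $\widehat\psi(\lambda)=\int e^{\lambda\cdot t}\psi(t)\,dt$. By orthogonality, the entire function
\[ (\zeta,\lambda')\mapsto\widehat\psi\big(\zeta,\kappa e^{\ell\zeta},\lambda'\big) \]
vanishes on a non-empty open subset of $\R^{d-1}$. So it vanishes on $\C^{d-1}$.

Fix a real $s$ and take $\zeta=s+2\pi il/\ell$ with $l\in\mathbb Z$. The second argument $\omega=\kappa e^{\ell s}$ does not depend on $l$. Let $a=\min_Xt_1$, and for $t_1\in[a,a+\ell)$ put
\[ \Phi_\omega(t_1,t'):=\sum_{j\ge0}(\omega/\kappa)^j\int e^{\omega t_2}\,\psi(t_1+j\ell,t_2,t')\,dt_2 . \]
The sum is finite. The vanishing of $\widehat\psi$ says that $e^{st_1}\Phi_\omega$ integrates to zero against $e^{2\pi ilt_1/\ell+\lambda'\cdot t'}$, for all $l$ and $\lambda'$. By Fourier uniqueness, $\Phi_\omega=0$ almost everywhere.

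Apply this to all rational $s$. For almost every $(t_1,t')$, the entire function $\omega\mapsto\Phi_\omega(t_1,t')$ then vanishes identically. It is the Laplace transform of a compactly supported distribution in $t_2$, which must therefore be zero :
\begin{equation} \label{eqn:slices}
\sum_{j\ge0}\big(-\kappa^{-1}\partial_{2}\big)^j\psi_j=0,\qquad \psi_j:=\psi(t_1+j\ell,\cdot,t').
\end{equation}

Since $t_2$ has a unique maximizer on $X$, there is a $b<\max_Xt_2$ such that the cap $X\cap\{t_2>b\}$ has diameter less than $\ell$. On $(b,\infty)$, at most one of the functions $\psi_j$ can then be non-zero. By \eqref{eqn:slices}, its $j$-th derivative vanishes there. So it is a polynomial on $(b,\infty)$, and having bounded support it is zero. Thus $\psi=0$ almost everywhere on the cap, which has non-empty interior. By analyticity $P^*\phi=0$, and the claim follows.

\paragraph{The dataset} Start from any dataset $(\tilde x_m,y_m)$ which satisfies Assumption~\ref{A:data} and has bounded $y_m$. For instance, independent samples from $\mu_X$ with $y_m=\bar f(\tilde x_m)$ will do almost surely.

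At the square indices, let $x_1,x_4,x_9,\ldots$ be distinct and dense in $\mathcal C$. Let $r_M$ be the distance in $L^2(\mu_X)$ from $Pg$ to the span of the functions $Pk(\cdot,x_{j^2})$, $j^2\le M$. By the claim, $r_M$ decreases to $0$. Let $n(M)$ be the largest $n\le M$ with $\eta_n>r_M$, or $1$ if there is none. Then $n(M)$ is non-decreasing and tends to infinity.

The sets $X_n$ converge to $X$ in the Hausdorff metric, and are unions of relatively open pieces of hyperplanes of dimension $d-1\ge1$. So at the remaining indices we can choose $x_m\in X_{n(m)}$ with $|x_m-\tilde x_m|\to0$, keeping all the points distinct. Since the squares have density zero, the pairs $(x_m,y_m)$ satisfy Assumption~\ref{A:data}. If $\bar f$ is continuous, so do the noiseless pairs $(x_m,\bar f(x_m))$.

For all large $M$ we now have
\[ u_M\in\mathcal W_{n(M)},\qquad \|P(u_M-g)\|_2\le r_M<\eta_{n(M)} . \]
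By \eqref{eqn:eta}, $\|u_M\|_2>n(M)$. This completes the proof of Theorem~\ref{thm:4}. \qed

\begin{thebibliography}{99}
\bibitem{Das} S. Das. Conditional expectation using compactification operators. arXiv:2306.10592, 2023.
\bibitem{SHS} I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52:4635--4643, 2006.
\bibitem{Minh} H. Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. \emph{Constr. Approx.}, 32:307--338, 2010.
\bibitem{SZ} S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.}, 1:17--41, 2003.
\bibitem{KO} T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.
\bibitem{WTF} T. Wenzel, A. Tokmak, and C. Fiedler. Reliable sampling-based RKHS norm estimation via superconvergence. arXiv:2605.20091, 2026.
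\bibitem{HSZ} L. Herrmann, C. Schwab, and J. Zech. Deep neural network expression of posterior expectations in Bayesian PDE inversion. \emph{Inverse Problems}, 36:125011, 2020.
\bibitem{AC} W. Alghamdi and F. P. Calmon. Polynomial approximations of conditional expectations in scalar Gaussian channels. In \emph{IEEE Int. Symp. Inform. Theory}, 2021.
\bibitem{PD} R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM J. Numer. Anal.}, 43:750--766, 2005.
\bibitem{Yar} D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. \emph{J. Approx. Theory}, 166:163--175, 2013.
\bibitem{Seidman} T. I. Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. \emph{J. Optim. Theory Appl.}, 30:535--547, 1980.
\bibitem{DW} M. Derezi\'nski and M. K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.}, 19, 2018.
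\bibitem{CL} R. R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21:5--30, 2006.
\bibitem{Siciak} J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. \emph{Trans. Amer. Math. Soc.}, 105:322--357, 1962.
\bibitem{Lev} N. Levenberg. Approximation in $\C^N$. \emph{Surv. Approx. Theory}, 2:92--140, 2006.
\bibitem{Wil} D. R. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory}, 11:216--220, 1974.
\bibitem{DLMF} F. W. J. Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{RR} M. Rosenblum and J. Rovnyak. \emph{Topics in Hardy Classes and Univalent Functions}. Birkh\"auser, 1994.
\bibitem{IZ} C. Itzykson and J.-B. Zuber. The planar approximation. II. \emph{J. Math. Phys.}, 21:411--421, 1980.
\end{thebibliography}
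\end{document}
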